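# The Exact Statistical Price of Fast Federated Learning under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Under class imbalance, FedShift removes client drift by shifting each client's classifier output. The shift also discards information, so the learned model is noisier than a centrally trained one. This paper asks whether another local update could keep the speed and avoid the loss. We consider all smooth stateless local updates followed by averaging. For every class partition, we prove that any such method that is faster than FedSGD by an unbounded factor inflates the worst-case variance by at least $(1-o(1))/\omega$, where $\omega$ is an explicit overlap coefficient of the partition. A preconditioned classifier shift attains $1/\omega$, with a local convergence rate independent of the condition number. If two classes share no client, a speedup $S$ costs a factor exponential in $S$. For Dirichlet($\alpha$) partitions with many clients, the price is $1+1/(2\alpha)$.

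## 1 Introduction

In federated learning, clients train on their own data and a server averages the results (McMahan et al., 2017). With one gradient step per round (FedSGD), this reproduces centralized training, but the number of rounds grows with the condition number $\kappa$. Longer local training saves rounds. When class proportions differ across clients, it also pulls the local models toward different optima.

Shen et al. (2023) remove this drift with FedShift, which adds $\ln(P_i(y)/P(y))$ to the logits of client $i$. For a correctly specified model, the global optimum is then optimal for every client. This is a statement about population losses. With finite data the shift has a cost: it explains part of each label by the identity of the client, and that part no longer informs the model. It is natural to ask whether this is a defect of the shift, or whether every fast local update must pay it.

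In this work, we show that the cost is unavoidable and determine it exactly. Let $V^*(R,\kappa)$ be the smallest worst-case variance, relative to centralized training, among local updates that contract the error by $1-1/R$ per round. FedSGD gives $V^*(\kappa,\kappa)\le 1$. For every partition with overlap coefficient $\omega>0$, we prove
$$
\frac1\omega\Big(1-O\Big(\frac R\kappa\ln\frac3\omega\Big)\Big)\le V^*(R,\kappa)\le\frac1\omega .
$$
Thus any speedup $\kappa/R$ well above $\ln(3/\omega)$ incurs essentially the whole price, and further speed is free. The upper bound uses the classifier shift. The lower bound does not assume that clients minimize a loss or that their optima agree.

## 2 Related Works

The classifier shift is a form of logit adjustment (Menon et al., 2021), which FedLC (Zhang et al., 2022) also applies to federated learning. In statistics, the shifted loss is the conditional likelihood for choice-based samples (Manski and McFadden, 1981). It is at least as efficient as reweighting (Amemiya and Vuong, 1987), and logistic regression is efficient within a single case-control study (Breslow et al., 2000). Robinson and Jewell (1991) showed that adjusting for a covariate reduces precision in logistic regression. These results do not involve communication.

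The closest work studies speed against accuracy for particular families of local updates. Pathak and Wainwright (2020) show that FedAvg and FedProx can have incorrect fixed points. Charles and Konečný (2021) relate this bias to improved conditioning on quadratics. Wang (2026) finds the exact bias–conditioning frontier for updates given by a shared spectral filter. That bias is proportional to the client gradients at the optimum, so at the population level it vanishes after the shift. Su et al. (2021) give upper bounds on the statistical error of FedAvg and FedProx in kernel regression. We show that a variance cost remains after the bias is removed. To our knowledge, this is the first sharp trade-off that holds over all smooth stateless local updates.

Two ingredients are borrowed. The number $1-\omega$ is the $\chi^2$ contraction coefficient of the channel from classes to clients, and its reduction to two classes follows Ordentlich and Polyanskiy (2022). Estimating a global matrix from one site's data through a model-based density ratio appears in Duan et al. (2022).

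Section 3 formulates the problem, gives the optimal update and proves the lower bound. Section 4 evaluates the original FedShift and Dirichlet partitions. Section 5 concludes.

## 3 The Price of Speed: Local Updates and the Classifier Shift

### 3.1 Problem Formulation

**Class imbalance.** There are $K\ge2$ classes and $N$ clients. Class $k$ has probability $\pi_k>0$, and a fraction $W_{ki}$ of it goes to client $i$. Client $i$ has weight $\rho_i=\sum_k\pi_kW_{ki}>0$. Its shift is $s_{i,k}=\ln(W_{ki}/\rho_i)$, which is $-\infty$ for a missing class. The partition $(\pi,W)$ is fixed and public.

A *model* is a finite input set together with logits $f(w;x)\in\mathbb R^K$ that are twice continuously differentiable in $w\in\mathbb R^d$. Write $q(y|x;w)$ for their softmax. An *instance* is a strictly positive input distribution $\nu$ and a parameter $w^*$ with $\sum_x\nu(x)q(k|x;w^*)=\pi_k$ for all $k$. The client, input and label $(Z,X,Y)$ have the law
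$$Q_i(x,y)=\nu(x)\,q(y|x;w^*)\,W_{yi}.$$
So the model is correctly specified and all clients share $P(x|y)$, as in Theorem 1 of Shen et al. (2023).

Let $g=\nabla_w\ln q(Y|X;w^*)$. The Hessian of the global cross-entropy at $w^*$ is $H=\mathbb E[gg^\top]$. Let $\mathcal P_\kappa$ be the set of instances with $\kappa^{-1}I\preceq H\preceq I$. Norms are Euclidean or spectral.

**Local rules.** We draw $n$ independent triples. Client $i$ holds $\hat Q_i$, its vector of counts divided by $n$, indexed by the pairs $(x,y)$ with $W_{yi}>0$. A *local rule* is any family of maps $\Delta_i$, run as
$$w^{t+1}=w^t+\sum_{i=1}^N\Delta_i(w^t,\hat Q_i).\tag{1}$$
The averaging weight of client $i$ is the total mass of $\hat Q_i$ and is absorbed in $\Delta_i$. The maps may depend on the model, the partition and $\kappa$, and may use unlimited computation. Full-batch FedAvg, FedProx, FedLC, reweighting and FedShift all have this form.

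We require the following on every instance of $\mathcal P_\kappa$.

**Assumption 1** (smoothness and consistency). *Each $\Delta_i$ is continuously differentiable near $(w^*,Q_i)$, and $\sum_i\Delta_i(w^*,Q_i)=0$.*

**Assumption 2** (speed $R\ge1$). *The matrix $A=-\sum_i\partial_w\Delta_i(w^*,Q_i)$ satisfies $\|I-A\|\le1-1/R$.*

The identity in Assumption 1 is necessary for fixed points of (1) to converge to $w^*$. It allows individual clients to drift, provided that their drifts cancel.

**Variance factor.** Put $\psi(i,x,y)=\partial\Delta_i/\partial Q_i(x,y)$ at $(w^*,Q_i)$, and write $\psi=\psi(Z,X,Y)$. By the implicit function theorem and the delta method, with probability tending to one, (1) has a unique fixed point $\hat w$ near $w^*$, and
$$\sqrt n(\hat w-w^*)\Rightarrow\mathcal N(0,\Sigma),\qquad\Sigma=A^{-1}\operatorname{Cov}(\psi)A^{-\top}.$$
Centralized training has covariance $H^{-1}$. The *variance factor* $V$ of a rule is the least number such that $\Sigma\preceq VH^{-1}$ throughout $\mathcal P_\kappa$. It is the factor by which the sample must grow to match centralized precision in every direction. Define
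$$V^*(R,\kappa)=\sup_{\text{models}}\ \inf_{\text{rules satisfying Assumptions 1 and 2}}V.$$
FedSGD with unit step has $A=H$ and $\psi=g$, so it achieves $R=\kappa$ and $V=1$.

**Overlap.** For a distribution $p$ on the classes, let $(Y,Z)$ have law $p_kW_{ki}$. The *overlap coefficient* $\omega$ is the largest constant such that
$$\mathbb E\operatorname{Var}(z_Y\mid Z)\ge\omega\operatorname{Var}(z_Y)\quad\text{for all }p\text{ and all }z\in\mathbb R^K.\tag{2}$$
By continuity, it is enough to consider strictly positive $p$.

**Lemma 1.** *With the convention $0/0=0$,*
$$\omega=\min_{k\ne l}\ \inf_{0<t<1}\ \sum_i\frac{W_{ki}W_{li}}{tW_{ki}+(1-t)W_{li}}.$$
*Moreover, $\omega_0\le\omega\le2\omega_0$, where $\omega_0=\min_{k\ne l}\sum_i\min(W_{ki},W_{li})$.*

**Proof:** Fix $z$, and consider the polytope of distributions $p$ with a given mean of $z_Y$. On this polytope, $\operatorname{Var}(z_Y)$ is affine in $p$, while
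$$\mathbb E\operatorname{Var}(z_Y|Z)=\min_{b\in\mathbb R^N}\sum_{k,i}p_kW_{ki}(z_k-b_i)^2$$
is concave. So it suffices to check (2) at the vertices, which have at most two atoms. For masses $t,1-t$ on classes $k,l$ with $z_k\ne z_l$, the ratio of the two variances is the displayed sum. Each summand is at least $\min(W_{ki},W_{li})$, and at $t=1/2$ it is at most twice that. ∎

Thus $\omega=1$ for an IID partition, and $\omega=0$ exactly when two classes share no client.

### 3.2 Method

Let $r_i(x;w)=\sum_kq(k|x;w)W_{ki}>0$. The softmax of $f+s_i$ is
$$\tilde q_i(y|x;w)=q(y|x;w)W_{yi}/r_i(x;w).$$
At $w^*$, this is the law of $Y$ given $X=x$ and $Z=i$. Define
$$\tilde g_i(x,y;w)=\nabla_w\ln\tilde q_i(y|x;w),\qquad G(x;w)=\sum_{j,k:\,W_{kj}>0}q(k|x;w)W_{kj}\,(\tilde g_j\tilde g_j^\top)(x,k;w).$$

The ideal preconditioner for the shifted gradients is the global matrix $\tilde H=\mathbb E\,G(X;w^*)$. Each client can estimate it alone, even with missing classes, because its inputs have mass $\nu(x)r_i(x;w^*)$. The estimation error multiplies the local gradient. After the shift, that gradient has mean zero at $w^*$, so the error has no first-order effect.

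> **Algorithm 1: Preconditioned classifier shift (one round)**
>
> 1. The server broadcasts $w$.
> 2. Client $i$ computes $B_i=\sum_{x,y}\hat Q_i(x,y)\,G(x;w)/r_i(x;w)$.
> 3. It returns $\Delta_i=B_i^{-1}\sum_{x,y}\hat Q_i(x,y)\,\tilde g_i(x,y;w)$, or $0$ if $B_i$ is singular.
> 4. The server sets $w\leftarrow w+\sum_i\Delta_i$.

Each message is one vector, as in FedShift, but clients need to know the table $W$.

**Theorem 1.** *If $\omega>0$, then for every model and every $\kappa$, Algorithm 1 satisfies Assumptions 1 and 2 with $R=1$, and has $V\le1/\omega$.*

**Proof:** At $w^*$, the shifted score is $\tilde g=g-\mathbb E[g|X,Z]$, and $\tilde H=\mathbb E[\tilde g\tilde g^\top]$. Applying (2) conditionally on $X$ gives
$$u^\top\tilde Hu=\mathbb E\operatorname{Var}(u^\top g|X,Z)\ge\omega\,\mathbb E\operatorname{Var}(u^\top g|X)=\omega\,u^\top Hu.$$
At $(w^*,Q_i)$ we have $B_i=\tilde H\succ0$ and $\sum_{x,y}Q_i\tilde g_i=0$. Hence Assumption 1 holds, and the derivatives of $B_i^{-1}$ drop out of $A$ and $\psi$. The information identity for $\tilde q_i$ gives
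$$A=-\tilde H^{-1}\mathbb E[\nabla_w^2\ln\tilde q_Z(Y|X;w^*)]=I.$$
Also $\psi=\tilde H^{-1}\tilde g$. Therefore $\Sigma=\tilde H^{-1}\preceq H^{-1}/\omega$. ∎

### 3.3 Optimality Analysis

To beat $1/\omega$, the clients' updates at the optimum must respond to exponential tilts of the input distribution. We join two input distributions by a long tilt and also by a short one. Along the long tilt, a fast and accurate rule accumulates a large response. Along the short tilt, stability keeps the response small. The two totals must agree, because the update depends only on the current distribution.

**The hard model.** Choose a strictly positive $p$ and a vector $z$ with $\sum_kp_kz_k=0$ and $\sum_kp_kz_k^2=1$. Under the law $p_kW_{ki}$, put
$$\bar z_i=\mathbb E[z_Y|Z=i],\qquad\omega'=\mathbb E(z_Y-\bar z_Z)^2.$$
By (2), we can make $\omega'$ arbitrarily close to $\omega$. For $\kappa\ge72$, set
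$$L=\lfloor\kappa/72\rfloor,\qquad\Lambda=e^\kappa,\qquad\varepsilon=\tfrac12\min_k\pi_k,\qquad c=(3\varepsilon)^{-1/2}.$$
The inputs are the numbers $\xi\in\Xi=\{0,\frac1L,\dots,1\}\cup\{\Lambda\}$ and $K$ extra points $o_1,\dots,o_K$. The model has one slope and one intercept:
$$f(w;\xi)=\ln p+c\,(w_1\xi+w_2)\,z,\qquad q(y|o_k;w)=\tfrac12(\pi_y+\mathbf 1_{y=k}).$$

Given $w^*$ and a strictly positive distribution $\lambda$ on $\Xi$, define
$$\nu(\xi)=\varepsilon\lambda(\xi),\qquad\nu(o_k)=(1+\varepsilon)\pi_k-2\varepsilon\sum_\xi\lambda(\xi)q(k|\xi;w^*).\tag{3}$$
These masses are positive, sum to one, and give the label distribution $\pi$. We denote this instance by $(\lambda,w^*)$.

Let $m$ and $\sigma^2$ be the mean and variance of $\lambda$. Put $v=(1,-m)^\top$ and $\mathbf e_2=(0,1)^\top$. At $w^*=0$,
$$H=\frac13\begin{pmatrix}m^2+\sigma^2&m\\m&1\end{pmatrix},\qquad H^{-1}=3\Big(\frac{vv^\top}{\sigma^2}+\mathbf e_2\mathbf e_2^\top\Big).\tag{4}$$
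We use two sets of strictly positive distributions on $\Xi$:

- $\lambda$ is *admissible* if $\mathbb E_\lambda\xi^2\le2$ and $\sigma^2\ge1/(8L)$;
- $\lambda$ is *central* if $\mathbb E_\lambda\xi^2\le1$ and $\sigma^2\ge1/(6L)$.

Both sets are convex, since variance is concave in $\lambda$. For admissible $\lambda$, we have $\operatorname{tr}H\le1$ and $\det H=\sigma^2/9\ge1/\kappa$. So both eigenvalues of $H$ lie strictly between $\sigma^2/9$ and $1$. It follows that $(\lambda,w^*)\in\mathcal P_\kappa$ for all $w^*$ near $0$.

Fix a rule satisfying Assumptions 1 and 2, with finite variance factor $V$. Then
$$\|A\|\le2,\qquad\operatorname{Cov}(\psi)\preceq VAH^{-1}A^\top.\tag{5}$$
For admissible $\lambda$, take $Q_i$ from the instance $(\lambda,0)$ and define the *drift contrast*
$$T(\lambda)=c\sum_i\bar z_i\,\Delta_i(0,Q_i)\in\mathbb R^2.$$
Along a smooth admissible path $\lambda_t$, let $h=\partial_t\ln\lambda_t$ on $\Xi$ and $h(o_k)=0$. At $w^*=0$, the masses $\nu(o_k)$ do not depend on $\lambda$. The chain rule therefore gives
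$$\dot T=\mathbb E[\psi\;c\,\bar z_Z\,h(X)].\tag{6}$$
At $w^*=0$ and given $X\in\Xi$, the pair $(Y,Z)$ is independent of $X$ and has law $p_kW_{ki}$. We call the path a *tilt* if $\lambda_t(\xi)\propto e^{t\xi}\lambda_0(\xi)$. In that case $h=\xi-m$ on $\Xi$.

**Lemma 2.** *Suppose $\omega'V\le1$. Along an admissible tilt,*
$$\|\dot T\|\le7\qquad\text{and}\qquad v^\top\dot T\ge\frac{1-\sqrt{\omega'V}}R-\sigma^2.$$

**Proof:** Hold $\lambda$ fixed and consider the instances $(\lambda,tv)$. At $t=0$, the derivative of $\ln q(y|\xi;tv)$ is $cz_y(\xi-m)$. The masses $\nu(o_k)$ in (3) have derivative zero, since $\mathbb E_\lambda(\xi-m)=0$. Differentiating the identity in Assumption 1 gives $Av=\mathbb E[\psi\,cz_Yh(X)]$. Combining this with (6),
$$\dot T=Av-\zeta,\qquad\zeta=\mathbb E[\psi\;c(z_Y-\bar z_Z)h(X)].$$
The factor multiplying $\psi$ has mean zero and variance $c^2\varepsilon\omega'\sigma^2=\omega'\sigma^2/3$. By Cauchy–Schwarz, (4) and (5), every vector $u$ satisfies
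$$(u^\top\zeta)^2\le\omega'V\big[(u^\top Av)^2+\sigma^2(u^\top A\mathbf e_2)^2\big].\tag{7}$$
Since $\|v\|^2+\sigma^2\le3$, both $\|Av\|$ and $\|\zeta\|$ are at most $2\sqrt3$. This proves the first claim.

Put $a=v^\top Av$. Assumption 2 gives $a\ge\|v\|^2/R\ge1/R$. It also gives $\|v-A^\top v\|\le\|v\|$, which means $\|A^\top v\|^2\le2a$. Taking $u=v$ in (7),
$$|v^\top\zeta|\le\sqrt{\omega'V}\sqrt{a^2+2a\sigma^2}\le\sqrt{\omega'V}\,(a+\sigma^2).$$
Hence $v^\top\dot T\ge(1-\sqrt{\omega'V})a-\sigma^2$, and the second claim follows. ∎

Next, we show that a small contamination changes $T$ by at most a constant.

**Lemma 3.** *Suppose $V\le e^\kappa$. If $\lambda,\lambda'$ are central and $0\le\delta\le1/(V+2)$, then*
$$\|T((1-\delta)\lambda+\delta\lambda')-T(\lambda)\|\le22.$$

**Proof:** First consider any admissible segment $\mu_t=(1-t)\mu+t\mu'$, for $0\le t\le t_0\le1/2$, on which the variance is at least $s$. Here $\mu'$ may be any distribution on $\Xi$. We have
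$$\mathbb E_{\mu_t}h^2=\sum_\xi\frac{(\mu'-\mu)^2}{\mu_t}\le\frac1t+\frac1{1-t}\le\frac2t.$$
The variable $c\bar z_Zh(X)$ has mean zero and variance at most $\frac13\mathbb E_{\mu_t}h^2$. By (5), $\|\operatorname{Cov}\psi\|\le36V/s$. So (6) gives $\|\dot T\|^2\le24V/(st)$, and integration yields
$$\|T(\mu_{t_0})-T(\mu_0)\|\le10\sqrt{Vt_0/s}.\tag{8}$$

For central $\mu$, let $\mu^+$ be its mixture with the point mass at $\Lambda$, where the point mass has weight $\Lambda^{-2}$. The segment from $\mu$ to $\mu^+$ is admissible, so (8) gives
$$\|T(\mu^+)-T(\mu)\|\le10\sqrt{8LV}/\Lambda\le1.$$
Moreover, $\mu^+$ has variance at least $\Lambda^{-2}(1-\Lambda^{-2})(\Lambda-1)^2\ge1/4$.

Let $\lambda''=(1-\delta)\lambda+\delta\lambda'$. Then $(\lambda'')^+=(1-\delta)\lambda^++\delta(\lambda')^+$. By (8) with $s=1/4$,
$$\|T((\lambda'')^+)-T(\lambda^+)\|\le20\sqrt{V\delta}\le20.$$
Adding the three steps $\lambda\to\lambda^+\to(\lambda'')^+\to\lambda''$ proves the lemma. ∎

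We can now prove the main result. We have not optimized the constant.

**Theorem 2.** *Let $\kappa\ge72$, $R\ge1$ and $C=4\cdot10^4$. On the hard model, every rule satisfying Assumptions 1 and 2 with finite $V$ obeys*
$$1\le\sqrt{\omega'V}+C\,\frac R\kappa\ln(V+2).\tag{9}$$
*Consequently, if $\omega>0$,*
$$\frac1\omega\Big(1-2C\,\frac R\kappa\ln\frac3\omega\Big)\le V^*(R,\kappa)\le\frac1\omega.$$
*If $\omega=0$, then $V^*(R,\kappa)\ge e^{\kappa/(CR)}-2$.*

**Proof:** Put $\ell=\ln(V+2)\ge\ln2$ and $\Theta=24\ell$, and note that $L\ge\kappa/144$. Inequality (9) is immediate if $\omega'V>1$. It is also immediate if $\Theta>L/2$, because then $\ell>\kappa/6912$. So assume $\omega'V\le1$ and $\Theta\le L/2$. Then $V\le e^\kappa$, and both lemmas apply.

*Step 1: the long tilt.* For $|\theta|\le L$, let $\lambda_\theta(\xi)\propto e^{\theta\xi}b(\xi)$, where $b(j/L)=\binom Lj$ and $b(\Lambda)=\beta$. If $\beta=0$, then $L\xi$ is binomial with success probability $1/(1+e^{-\theta/L})$. By continuity, we can fix $\beta>0$ so small that
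$$\tfrac14\le m_\theta\le\tfrac34,\qquad\tfrac1{6L}\le\sigma_\theta^2\le\tfrac1{3L}\qquad\text{for all }|\theta|\le L.$$
Every $\lambda_\theta$ is then central. Since $dm_\theta/d\theta=\sigma_\theta^2$, we have $\int_{-L}^L\sigma_\theta^2\,d\theta\le1/2$. Put $\tau(\theta)=T(\lambda_\theta)-T(\lambda_{-L})$. Lemma 2 gives
$$\int_{-L}^Lv_\theta^\top\tau'(\theta)\,d\theta\ge\frac{2L}R\big(1-\sqrt{\omega'V}\big)-\frac12.\tag{10}$$

*Step 2: the short tilt.* Take $\theta_1,\theta_2\in[-L,L]$ with $\theta_2-\theta_1\ge L$, and consider
$$\mu_t\propto e^{t\xi}\big(\lambda_{\theta_1}+e^{-\ell}\lambda_{\theta_2-\Theta}\big),\qquad0\le t\le\Theta.$$
This is a mixture of $\lambda_{\theta_1+t}$ and $\lambda_{\theta_2-\Theta+t}$. Both parameters lie in $[\theta_1,\theta_2]$, so $\mu_t$ is central. The log-odds of the second component start at $-\ell$ and grow at rate
$$m_{\theta_2-\Theta+t}-m_{\theta_1+t}\ge\frac L2\cdot\frac1{6L}=\frac1{12}.$$
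They therefore end at $\ell$ or more.

Thus $\mu_0$ and $\mu_\Theta$ are contaminations of $\lambda_{\theta_1}$ and $\lambda_{\theta_2}$, respectively, with weight at most $e^{-\ell}=1/(V+2)$. Apply Lemma 3 at both ends and Lemma 2 along $\mu_t$:
$$\|\tau(\theta_2)-\tau(\theta_1)\|\le44+7\Theta\le232\,\ell.$$
In particular, $\|\tau(L)\|\le232\ell$. Every $\theta\in[-L,L]$ is at distance at least $L$ from one endpoint, so $\|\tau(\theta)\|\le464\ell$ throughout.

*Step 3: comparison.* We have $\tau(-L)=0$, $v_\theta'=-\sigma_\theta^2\mathbf e_2$ and $\|v_L\|\le5/4$. Integration by parts gives
$$\int_{-L}^Lv_\theta^\top\tau'\,d\theta=v_L^\top\tau(L)+\int_{-L}^L\sigma_\theta^2\,\mathbf e_2^\top\tau\,d\theta\le290\ell+232\ell.$$
Together with (10), this yields $1-\sqrt{\omega'V}\le523R\ell/(2L)\le CR\ell/\kappa$, which is (9).

The right side of (9) is continuous and increasing in $V$. So (9) also holds for $V^*$ whenever $V^*$ is finite, and we may let $\omega'\to\omega$. For $\omega=0$, this gives the exponential bound. For $\omega>0$, Theorem 1 gives $V^*\le1/\omega$, and hence
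$$\sqrt{\omega V^*}\ge1-C\frac R\kappa\ln\frac3\omega.$$
The stated lower bound follows from the inequality $x^2\ge2x-1$. ∎

Theorem 2 shows that $V^*\to1/\omega$ whenever $\kappa/R\to\infty$, however slowly. The proof also covers two variants.

- **Bounded features.** The distant input $\Lambda$ serves only to remove a factor $\ln\kappa$. Delete it, take $\ell=\ln(\kappa(V+2))$, and use (8) in place of Lemma 3. This proves (9), with the new $\ell$ as the logarithm, for features in $[0,1]$.
- **Fixed class counts.** If the class counts of each client are fixed at their expected proportions, $\operatorname{Cov}(\psi)$ is replaced by the smaller matrix $\mathbb E\operatorname{Cov}(\psi|Y,Z)$. Every variable paired with $\psi$ above has mean zero given $(Y,Z)$. So both bounds hold for that design, with the same benchmark $H^{-1}$.

There is also a version at each sample size. It allows minibatches, shared randomness and discontinuous dependence on the data.

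**Theorem 3.** *Fix $n$ and the hard model. Let client $i$ send a square-integrable vector $D_i(w,\hat Q_i,U)$, where $U$ is a random seed independent of the data and $\mathbb E_UD_i$ is continuously differentiable in $w$. Suppose that the mean updates $\Delta_i(w,Q_i)=\mathbb ED_i$ satisfy Assumptions 1 and 2, and that*
$$n\,A^{-1}\operatorname{Cov}\Big(\sum_iD_i(w^*,\hat Q_i,U)\Big)A^{-\top}\preceq VH^{-1}\quad\text{on }\mathcal P_\kappa.$$
*Then $V$ satisfies (9).*

**Proof:** The counts of client $i$ are multinomial, with cell probabilities $Q_i$ and one remainder cell. So $\Delta_i$ is a polynomial in $Q_i$ alone and defines a local rule. Fix $u$ and put $\phi=u^\top(\psi-\mathbb E\psi)$. Differentiating the mean update along the laws $Q(1+t\phi)$ gives
$$\mathbb E\phi^2=\operatorname{Cov}\Big(u^\top\sum_iD_i,\ \sum_{j=1}^n\phi(Z_j,X_j,Y_j)\Big).$$
As in the Cramér–Rao inequality, Cauchy–Schwarz now gives $\operatorname{Cov}(\psi)\preceq n\operatorname{Cov}(\sum_iD_i)$. The mean rule therefore has variance factor at most $V$, and Theorem 2 applies. ∎

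## 4 Comparisons

### 4.1 Impact of Local Epochs

The original FedShift also reaches $R=1$ when every client holds every class and trains to convergence. Its variance factor can be much larger than $1/\omega$.

**Theorem 4.** *Suppose all $W_{ki}>0$ and $\kappa\ge72$. Over models with logits affine in $w$, the supremum of the variance factor of FedShift with exact local minimization is*
$$V_{\rm loc}=\max_k\sum_i\rho_i^2/W_{ki}.$$

**Proof:** Put $\tilde H_i=\mathbb E[\mathbf 1_{Z=i}\,\tilde g\tilde g^\top]$ and $u_i=\mathbf 1_{Z=i}\,g/W_{Yi}$. Since $\mathbb E[g|X]=0$, we have $\mathbb E[u_i\tilde g^\top]=H$. This forces $\tilde H_i\succ0$. Each convex local loss therefore has the unique minimizer $w^*$, and the minimizer varies smoothly with $Q_i$. Hence
$$A=I,\qquad\psi=\rho_Z\tilde H_Z^{-1}\tilde g,\qquad\Sigma=\sum_i\rho_i^2\tilde H_i^{-1}.$$
The matrix Cauchy–Schwarz inequality gives
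$$H\tilde H_i^{-1}H\preceq\mathbb E[u_iu_i^\top]=\mathbb E[gg^\top/W_{Yi}].$$
This is the classical comparison with reweighting. Summing over $i$ with weights $\rho_i^2$ yields $\Sigma\preceq V_{\rm loc}H^{-1}$.

For the reverse inequality, use the hard model at $w^*=0$ with $z_y=(\mathbf 1_{y=k}-p_k)/\sqrt{p_k(1-p_k)}$. There
$$\tilde H_i=\Big(\min_b\sum_yp_yW_{yi}(z_y-b)^2\Big)H\preceq\frac{W_{ki}}{1-p_k}H,$$
where we take $b$ to be the common value of $z_y$ for $y\ne k$. Let $p_k\to0$ and maximize over $k$. ∎

### 4.2 Impact of Data Heterogeneity and the Number of Clients

Shen et al. (2023) draw the rows of $W$ from $\mathrm{Dir}_N(\alpha)$. We compute the price for such partitions, with independent rows.

**Theorem 5.** *Fix $\alpha>0$.*

1. *For fixed $K$ and $\pi$, as $N\to\infty$, we have $1/\omega\to1+1/(2\alpha)$ in probability. If $\alpha\le1$, then $V_{\rm loc}\to\infty$ in probability.*
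2. *For fixed $N\ge2$, as $K\to\infty$, the quantity $1/\omega$ has exact order $K^{1/(\alpha\lceil N/2\rceil)}$ in probability.*

**Proof:** (1) Write $W_{ki}=\gamma_{ki}/\sum_j\gamma_{kj}$ with independent Gamma($\alpha$) variables. Let $\varphi_t(a,b)=ab/(ta+(1-t)b)$. This function is monotone and homogeneous in $(a,b)$. So replacing the row sums by $N\alpha$ changes the sums in Lemma 1 by a factor $1+o(1)$, uniformly in $t$.

Since $\varphi_t\le a+b$, the uniform law of large numbers gives the limit $\mathbb E\varphi_t(\gamma,\gamma')/\alpha$. The limit is convex in $t$ and symmetric about $1/2$, so it is smallest there. We have $\varphi_{1/2}=2SB(1-B)$, where $S\sim\mathrm{Gamma}(2\alpha)$ and $B\sim\mathrm{Beta}(\alpha,\alpha)$ are independent. This gives $\omega\to2\alpha/(2\alpha+1)$.

Also $\rho_i\ge\pi_2W_{2i}$, so
$$V_{\rm loc}\ge(1+o(1))\frac{\pi_2^2}{N\alpha}\sum_i\frac{\gamma_{2i}^2}{\gamma_{1i}}.$$
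The summands have infinite mean when $\alpha\le1$.

(2) Let $M=\lceil N/2\rceil$ and $0<t<1/2$. The mass of a class on a given set of $j$ clients, for $0<j<N$, is a Beta variable. It is at most $t$ with probability of order $t^{\alpha j}$.

If $\omega_0\le t$, one class of the minimizing pair has the smaller entry on at least $M$ clients. Its mass on those clients is at most $t$. By a union bound, this has probability $O(Kt^{\alpha M})$.

Conversely, fix a set of $M$ clients. With probability at least $1-2\exp(-\Omega(Kt^{\alpha M}))$, one class has mass at most $t$ on this set and another has mass at most $t$ on its complement. Then $\omega_0\le2t$. Lemma 1 completes the proof. ∎

With many clients, the price is therefore $6$ at $\alpha=0.1$ and $2$ at $\alpha=0.5$, while the factor for exact local minimization diverges in both cases. With $N=10$ and $\alpha=0.1$, the price grows as $K^2$.

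## 5 Conclusion

Under class imbalance, any local update that is much faster than FedSGD loses a factor $1/\omega$ in worst-case variance, and a preconditioned classifier shift loses no more. The information that the shift discards is, in the worst case, exactly what fast averaging cannot use.

The results concern correctly specified models, convergence near the optimum, and clients that keep no state. They do not cover control variates, as in SCAFFOLD (Karimireddy et al., 2020), or servers that use momentum or aggregate Hessians. They imply that some mechanism beyond local updates and averaging is needed to obtain both speed and centralized accuracy. We leave open the exact trade-off for bounded speedups, and a matching upper bound when $\omega=0$.
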